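# No Efficient 1/2-Approximation under Individual Size Constraints When $k$-Submodularity Holds Only on Feasible Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Ohsaka and Yoshida showed that the greedy algorithm for monotone $k$-submodular maximization has ratio $1/2$ under a total size constraint and $1/3$ under individual size constraints. Their analysis needs the objective to be defined, monotone and $k$-submodular only on feasible solutions. We prove that, for such restricted objectives and unbounded $k$, the gap between the two constraints cannot be closed: ratio $0.476$ under individual size constraints requires exponentially many value queries. We also study randomized algorithms that add assignments irrevocably and look only one assignment ahead. As $k$ grows, their optimal ratio on restricted objectives tends to exactly $1/3$. They cannot asymptotically beat $3/8$ even on functions that are monotone $k$-submodular everywhere.

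## 1 Introduction

Many selection problems ask us to give each chosen element of a finite set $V$ one of $k$ labels. A solution is then a set of pairs $(e,i)\in V\times[k]$ in which no element occurs twice. We denote the family of solutions by $(k+1)^V$. An objective is *monotone $k$-submodular* if the gain from adding a pair is non-negative and does not increase as the solution grows. Ohsaka and Yoshida [11] studied two constraints on such objectives.

**Total size constraint:** At most $B$ pairs are selected. The greedy algorithm has ratio $1/2$, which is asymptotically optimal as $k$ grows [6].

**Individual size constraint:** Label $i$ is used at most $B_i$ times. The greedy algorithm has ratio $1/3$, and [11] asks whether this can be improved or is tight.

One attraction of $k$-submodularity is that it assumes nothing about sets that give one element two labels. Under individual size constraints, sets that exceed a budget can be equally meaningless. For example, if each label is one physical sensor, such a set puts the same device in two places. The greedy analysis of [11] never refers to these sets. It therefore applies to *restricted objectives*, which are defined, monotone and $k$-submodular on the feasible solutions only (see Section 2). We ask how far the ratio $1/3$ can be improved under this hypothesis.

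**Our contributions:** All our instances have $k=|V|=n$ and $B_1=\dots=B_k=1$. Our main result is that a $0.476$-approximation for restricted objectives requires $e^{\Omega(n)}$ value queries (Theorem 3.1). For these objectives, individual size constraints are thus strictly harder than the total size constraint. Any efficient algorithm that approaches $1/2$ for ordinary monotone $k$-submodular functions must rely on their behavior on solutions that violate the budgets.

We then consider *greedy-type* algorithms, which never remove a pair and only query sets having at most one pair outside their current solution. They may use unlimited time and randomness, and they include all four algorithms of [11]. Theorem 4.1 bounds their ratios, up to $O(n^{-1/3})$, as follows.

| The objective is monotone submodular on | Greedy-type algorithms cannot beat |
|---|---|
| the feasible solutions | $1/3$ (tight) |
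| all of $(k+1)^V$, as assumed in [11] | $3/8$ |
| all subsets of $V\times[k]$ | $1-e^{-1/2}<0.394$ |

We do not prove the bound $0.476$ for functions that are $k$-submodular on all of $(k+1)^V$. For those, our bounds concern greedy-type algorithms only.

**Related work:** Iwata *et al.* [6] gave a $\frac{k}{2k-1}$-approximation for unconstrained monotone $k$-submodular maximization and an oracle hardness bound of $\frac{k+1}{2k}$. Chen [4] recently improved the latter to $\frac{k}{2k-1}$. Both bounds exceed $1/2$, and we know of no published hardness bound below $1/2$ for monotone objectives under individual size constraints, restricted or not. Nie *et al.* [10] obtained ratio $1/3-\epsilon$ with fewer queries than the greedy algorithm.

If the objective is monotone submodular on all subsets of $V\times[k]$, local search achieves $1/2-\epsilon$ [7]. However, a monotone $k$-submodular function need not have such an extension (see, e.g., [3, Appendix B]). Functions that are submodular only on feasible sets appear in Avdiukhin *et al.* [1], who proved a quadratic query lower bound for beating $1/2$ under a knapsack constraint. Our greedy-type model is in the spirit of priority algorithms [2].

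We hide a random optimum by a concentration argument, following [5, 6, 12]. As in [4], our objective is affine in the number of hidden pairs beyond a cutoff. The new ingredient is that it also depends on the lengths of the alternating paths between the queried solution and the hidden one.

**Organization:** Section 2 gives definitions and two tools for building objectives. Section 3 proves the bound for arbitrary algorithms, and Section 4 treats greedy-type algorithms. Section 5 lists open problems.

## 2 Preliminaries

For a set $S$ of pairs and a pair $p\notin S$, we write $S+p=S\cup\{p\}$ and $\Delta_pf(S)=f(S+p)-f(S)$. We also write $(t)_+=\max\{t,0\}$. Let $\mathcal D$ be a family of sets of pairs that is closed under taking subsets. A function $f:\mathcal D\to\mathbb R$ is *monotone submodular on $\mathcal D$* if

$$\Delta_pf(S)\ge\Delta_pf(T)\ge0\qquad\text{whenever } S\subseteq T,\ p\notin T,\ T+p\in\mathcal D.$$

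For $\mathcal D=(k+1)^V$, this is equivalent to monotone $k$-submodularity in the sense of [11], by the characterization of Ward and Živný [13]. A *restricted objective* is a non-negative monotone submodular function on the family of feasible solutions. An algorithm may query $f$ anywhere in its domain and must output a feasible solution. Ratios of randomized algorithms are measured in expectation.

We first recall the argument of [11], to confirm that it stays within the feasible solutions.

**Proposition 2.1** (Ohsaka and Yoshida [11]). *On restricted objectives, the greedy algorithm has ratio $1/2$ under the total size constraint and $1/3$ under individual size constraints.*

*Proof.* Put $c=1$ for the first constraint and $c=2$ for the second. Let $S_j=S_{j-1}+p_j$ be the greedy solutions, with $S_0=\emptyset$, and let $O_0$ be optimal. Given a feasible $O_{j-1}\supseteq S_{j-1}$, there is a set $D\subseteq O_{j-1}\setminus S_{j-1}$ of at most $c$ pairs such that $O_j=(O_{j-1}\setminus D)\cup\{p_j\}$ is feasible. Every $q\in D$ was available to the algorithm at step $j$. Hence

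$$f(O_{j-1})-f(O_j)\le f(O_{j-1})-f(O_{j-1}\setminus D)\le\sum_{q\in D}\Delta_qf(S_{j-1})\le c\,\Delta_{p_j}f(S_{j-1}).$$

The output $S$ is maximal, so it equals the last $O_j$. Summing gives $f(O_0)\le(c+1)f(S)$. $\square$

The next lemma extends an observation of Lovász [8] on the minimum of two submodular functions.

**Lemma 2.2.** *Let $h_1,\dots,h_m$ be monotone submodular on $\mathcal D$, and suppose that $\Delta_ph_1(S)\le\dots\le\Delta_ph_m(S)$ whenever $S+p\in\mathcal D$. Then $h=\min_jh_j$ is monotone submodular on $\mathcal D$.*

*Proof.* Monotonicity is clear. Let $S\subseteq T$, $p\notin T$ and $T+p\in\mathcal D$. Choose $i,j$ with $h(S+p)=h_i(S+p)$ and $h(T)=h_j(T)$.

If $i\ge j$, then $\Delta_ph_i(S)\ge\Delta_ph_j(T)$, so $h_i(S+p)+h_j(T)\ge h_i(S)+h_j(T+p)$. If $i<j$, then

$$h_j(T)-h_j(S)\ge h_i(T)-h_i(S)\ge h_i(T+p)-h_i(S+p).$$

In both cases $h(S+p)+h(T)\ge h(S)+h(T+p)$. $\square$

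From now on, $k=|V|=n$ and every $B_i$ equals $1$. The feasible solutions form the family $\mathcal M$ of matchings between $V$ and $[k]$. A bijection $\pi:[k]\to V$ determines the *hidden solution* $O=\{(\pi(i),i):i\in[k]\}$.

We draw a pair $(e,i)$ as an arrow from $e$ to $\pi(i)$ on the vertex set $V$. We call it a *loop* if $e=\pi(i)$, and an *arc* otherwise. Let $\ell(S)=|S\cap O|$ be the number of loops of $S$, and let $b(S)$ be the number of vertices incident with an arc of $S$. For $S\in\mathcal M$, the arcs form disjoint directed paths and cycles that avoid the loops of $S$. Hence

$$b(S)+\ell(S)\le n\qquad(S\in\mathcal M).\tag{1}$$

All our objectives treat the first $d$ loops differently from the others, using the following lemma.

**Lemma 2.3.** *Let $d,N$ be positive integers, and put $\mu(S)=(\ell(S)-d)_+/N$. Let $z\ge0$ be monotone submodular on $\mathcal D$, with $\Delta_pz(S)=0$ whenever $p$ is a loop and $\ell(S)\ge d$. Let $\Gamma$ and $\gamma$ be functions on $[0,\max z]$, where $\gamma$ is non-negative and non-increasing. Suppose that:*

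- **(C1)** *For every $S\in\mathcal D$, the function $\Gamma+\mu(S)\gamma$ is non-decreasing and concave on $[0,z(S)]$.*
- **(C2)** *If $p\notin S$ is a loop, $\ell(S)<d$ and $S+p\in\mathcal D$, then $\Gamma(z(S+p))-\Gamma(z(S))\ge\gamma(z(S+p))/N$.*

*Then $f(S)=\Gamma(z(S))+\mu(S)\gamma(z(S))$ is monotone submodular on $\mathcal D$.*

*Proof.* Let $S\subseteq T$, $p\notin T$ and $T+p\in\mathcal D$.

Suppose first that $p$ is an arc or $\ell(T)<d$. Then adding $p$ changes neither $\mu(S)$ nor $\mu(T)$. With $\psi=\Gamma+\mu(T)\gamma$, we have

$$\Delta_pf(S)\ge\psi(z(S+p))-\psi(z(S))\ge\psi(z(T+p))-\psi(z(T))=\Delta_pf(T)\ge0.$$

The first inequality holds because $\mu(S)\le\mu(T)$ and $\gamma$ is non-increasing. The others follow from (C1) for $T+p$, since $z(S)\le z(T)$ and $\Delta_pz(S)\ge\Delta_pz(T)\ge0$.

Suppose next that $p$ is a loop and $\ell(T)\ge d$. Then $\Delta_pf(T)=\gamma(z(T+p))/N\ge0$. Moreover, $\Delta_pf(S)\ge\gamma(z(S+p))/N$. This is an equality if $\ell(S)\ge d$, and it is (C2) otherwise. Since $\gamma$ is non-increasing, the claim follows. $\square$

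## 3 Hardness of Maximizing Restricted Objectives

In this section, we allow arbitrary algorithms and prove the following.

**Theorem 3.1.** *There is a constant $\kappa>0$ such that the following holds for infinitely many $n$. Let $k=|V|=n$ and $B_1=\dots=B_k=1$. For every randomized algorithm making at most $e^{\kappa n}$ queries, there is a restricted objective on which its expected value is less than $0.476$ times the optimum.*

The idea is as follows. We want marginal gains to decay quickly as the algorithm's solution grows. Monotonicity limits this decay, because each new arc also reduces the gain of every loop that can coexist with it.

A matching of size $tn$ chosen without knowing $\pi$ leaves room for about $(1-t)^2n$ loops. A matching made of long paths leaves room for nearly $(1-t)n$. Long paths are therefore the obstacle to fast decay. We discount them in a way that preserves submodularity and is invisible on typical queries.

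Throughout this section, $\delta>0$ is a small constant with $1/\delta$ an integer, $n$ is a multiple of $1/\delta$, $d=\delta n$, and $\mu(S)=(\ell(S)-d)_+/n$.

### 3.1 A function that discounts long paths

For $S\in\mathcal M$, let $W_j(S)$ be the number of vertices from which one can walk $j$ steps along arcs of $S$. Walks may wind around cycles but may not use loops. In particular, $W_1(S)$ is the number of arcs.

**Lemma 3.2.** *On $\mathcal M$, the quantity $\Delta_pW_j(S)/j$ is non-negative, non-decreasing in $S$, and non-increasing in $j$. Moreover, $W_1(S)-W_j(S)/j\le(1-1/j)\,b(S)$.*

*Proof.* Loops do not affect $W_j$. An added arc $p$ leads from the end of a path with $x\ge0$ arcs to the start of a path with $y\ge0$ arcs. If these paths coincide, we set $y=\infty$. The vertex at distance $a\in\{0,\dots,x\}$ before the tail of $p$ is newly counted exactly when $a<j\le a+1+y$. Therefore

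$$\Delta_pW_j(S)=\big(\min\{j,\ x+1,\ y+1,\ x+y+2-j\}\big)_+.$$

Both $x$ and $y$ are non-decreasing in $S$. After division by $j$, each of the four terms is non-increasing in $j$. This proves the first claim.

For the second claim, consider a path or cycle with $m$ vertices. A cycle contributes $m-m/j$ to $W_1-W_j/j$. A path contributes $m-1-(m-j)_+/j\le m-m/j$. $\square$

Let $s(S)=(W_1(S)+\min\{\ell(S),d\})/n$. For $\tau\in[0,1]$, we define

$$h_1(S)=\tau,\qquad h_j(S)=s(S)-\frac{W_j(S)/n-\tau^j-\delta}{j}\quad(2\le j\le51),\qquad h_{52}(S)=s(S),$$

and

$$\lambda_\tau(S)=\min_{1\le j\le52}h_j(S),\qquad\lambda(S)=\int_0^1\lambda_\tau(S)\,d\tau.$$

By Lemma 3.2, every $h_j$ has diminishing marginal gains, and $0=\Delta_ph_1\le\Delta_ph_2\le\dots\le\Delta_ph_{52}$. By Lemma 2.2, $\lambda$ is monotone submodular on $\mathcal M$. Also, $\lambda(\emptyset)=0$, and adding a loop leaves $\lambda$ unchanged once $d$ loops are present. Since $\lambda_\tau\le\tau$, we can define $u(S)\ge0$ by

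$$u(S)^2=1-2\lambda(S)=2\int_0^1(\tau-\lambda_\tau(S))\,d\tau.\tag{2}$$

We call $S\in\mathcal M$ *typical* if $\ell(S)\le d$ and $W_j(S)/n\le(|S|/n)^j+\delta$ for $2\le j\le51$.

**Lemma 3.3.** *The following hold on $\mathcal M$.*

1. *If $S$ is typical, then $u(S)=1-|S|/n$.*
2. *If $p$ is a loop and $\ell(S)<d$, then $\Delta_p\lambda(S)\ge u(S+p)/n$.*
3. *For every $S$, we have $u(S)\ge\mu(S)$ and $u(S)^2\ge0.8948\,\mu(S)^{3/2}-4\delta$.*

*Proof.* (1) Here $s=s(S)=|S|/n$. For $2\le j\le51$, we have

$$h_j(S)\ge s-(s^j-\tau^j)/j\ge\min\{s,\tau\},$$

because $t\mapsto t^j/j$ is non-decreasing and $1$-Lipschitz on $[0,1]$. Thus $\lambda_\tau(S)=\min\{s,\tau\}$, and (2) gives the claim.

(2) Put $\varphi(\tau)=\min_{j\ge2}h_j(S+p)$. This function is non-decreasing and $1$-Lipschitz. It is non-negative because each $h_j$ is monotone and $h_j(\emptyset)\ge0$. Hence there is $\tau^*\in[0,1]$ such that $\varphi(\tau)\ge\tau$ for $\tau\le\tau^*$, and $\tau^*\le\varphi(\tau)<\tau$ for $\tau>\tau^*$. By (2), $u(S+p)\le1-\tau^*$.

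Adding $p$ raises every $h_j$ with $j\ge2$ by exactly $1/n$. It therefore raises $\lambda_\tau$ by $1/n$ for all $\tau>\tau^*$, which gives $\Delta_p\lambda(S)\ge(1-\tau^*)/n$.

(3) Write $\mu=\mu(S)$. Since $|S|\le n$, we have $\lambda_\tau(S)\le\min\{\tau,s(S)\}\le\min\{\tau,1-\mu\}$. Thus (2) gives $u(S)\ge\mu$.

Next, $b(S)/n\le1-\mu$ by (1). Lemma 3.2 then gives, for $1\le j\le51$,

$$h_j(S)\le(1-1/j)(1-\mu)+\tau^j/j+2\delta.$$

Put $\theta=1-\tau$. Using $\tau^j\le1-j\theta+j(j-1)\theta^2/2$, we obtain

$$\tau-h_j(S)\ge\Big(1-\frac1j\Big)\mu-\frac{(j-1)\theta^2}{2}-2\delta=\sum_{i=1}^{j-1}\Big(\frac{\mu}{i(i+1)}-\frac{\theta^2}{2}\Big)-2\delta.$$

The summands are non-increasing in $i$, so maximizing over $j$ yields

$$\tau-\lambda_\tau(S)\ge\sum_{i=1}^{50}\Big(\frac{\mu}{i(i+1)}-\frac{\theta^2}{2}\Big)_+-2\delta.$$

For $a\in[0,1]$, we have $\int_0^1(a^2-\theta^2)_+\,d\theta=2a^3/3$. Applying this with $a^2=2\mu/(i(i+1))$ in (2), we get

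$$u(S)^2\ge\frac{4\sqrt2}{3}\,\mu^{3/2}\sum_{i=1}^{50}\big(i(i+1)\big)^{-3/2}-4\delta.$$

The first five terms of the sum add up to more than $0.46291$. Since $i(i+1)<(i+\frac12)^2$, the others add up to more than $\int_{6.5}^{51.5}t^{-3}dt>0.01164$. Finally, $\frac{4\sqrt2}{3}\cdot0.47455>0.8948$. $\square$

### 3.2 The hard objective

For $0<w\le1$, we define

$$r(w)=w\cdot\min\{1,(5w/4)^{1/3}\},\qquad g(w)=\begin{cases}w&\text{if }w\ge4/5,\\[2pt] \frac45\exp\!\big(3-3(5w/4)^{-1/3}\big)&\text{if }w<4/5.\end{cases}$$

The function $g$ is continuously differentiable and satisfies $g'=g/r$. Both $g$ and $r$ are increasing. Since $r(w)\le w$, the function $g(w)/w$ is non-decreasing, and in particular $g(w)\le w$.

Let $\eta=10^{-4}$, and fix $\delta\le\eta$ with $4\delta\le0.0003\,r(\eta)^{3/2}$. Writing $w(t)=\sqrt{1-2t}$, we set

$$z(S)=\min\Big\{\lambda(S),\frac{1-\eta^2}{2}\Big\},\qquad\Gamma(t)=\int_{w(t)}^1g(v)\,dv,\qquad\gamma(t)=g(w(t))-g(\eta).$$

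Note that $w(z(S))=\max\{u(S),\eta\}$. Our objective is

$$f_\pi(S)=\Gamma(z(S))+\mu(S)\gamma(z(S)).$$

**Lemma 3.4.** *The function $f_\pi$ is a restricted objective.*

*Proof.* Non-negativity is clear. We apply Lemma 2.3 with $\mathcal D=\mathcal M$ and $N=n$. The function $z$ is monotone submodular by Lemma 2.2, and it ignores loops after the first $d$. On $[0,(1-\eta^2)/2]$, the function $\gamma$ is non-negative and non-increasing.

We first show that

$$\mu(S)\le r\big(w(z(S))\big)\qquad(S\in\mathcal M).\tag{3}$$

Write $\mu=\mu(S)$ and $w=w(z(S))$. If $\mu\le r(\eta)$, then (3) follows from $w\ge\eta$. Otherwise $4\delta\le0.0003\,\mu^{3/2}$, and Lemma 3.3(3) gives

$$w\ge\mu\qquad\text{and}\qquad w^2\ge0.8945\,\mu^{3/2}\ge\sqrt{4/5}\,\mu^{3/2}.$$

The second bound is equivalent to $\mu\le w(5w/4)^{1/3}$. Together they give (3).

Now observe that

$$\Gamma'(t)+\mu\gamma'(t)=\frac{g(w(t))}{w(t)}\Big(1-\frac{\mu}{r(w(t))}\Big).$$

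Both factors are non-increasing in $t$. By (3), both are non-negative for $t\le z(S)$. This proves (C1).

For (C2), let $p$ be a loop and $\ell(S)<d$. If $u(S+p)\le\eta$, then $\gamma(z(S+p))=0$ and the condition holds. Otherwise $z=\lambda$ at both $S$ and $S+p$. Put $w=u(S+p)$. By the concavity of $\Gamma$ and Lemma 3.3(2),

$$\Gamma(z(S+p))-\Gamma(z(S))\ge\frac{g(w)}{w}\,\Delta_p\lambda(S)\ge\frac{g(w)}{n}\ge\frac{\gamma(z(S+p))}{n}.\qquad\square$$

### 3.3 Hiding the permutation

We use the following standard consequence of Azuma's inequality (see [9]). Let $Y$ be a function of a uniformly random permutation of $n$ points. If exchanging two values of the permutation changes $Y$ by at most $c$, then $\Pr[Y\ge\mathbf E[Y]+t]\le\exp(-t^2/(2nc^2))$ for every $t>0$.

**Lemma 3.5.** *Let $n\ge102/\delta$, and let $\pi$ be uniformly random. Any fixed $S\in\mathcal M$ is typical with probability at least $1-51\exp(-\delta^2n/10^5)$.*

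*Proof.* Extend $S$ to a bijection $\sigma:V\to[k]$. Then $\rho=\pi\circ\sigma$ is a uniformly random permutation of $V$. Let $U$ be the set of elements used by $S$.

The number of fixed points of $\rho$ has mean $1$ and is at least $\ell(S)$. For $2\le j\le51$, let $Y_j$ count the vertices $v$ with $v,\rho(v),\dots,\rho^{j-1}(v)\in U$. Then $W_j(S)\le Y_j$. For fixed $v\in U$, these $j$ points fail to be distinct with probability $(j-1)/n$. Conditioned on being distinct, the last $j-1$ are a uniform sample without replacement from $V\setminus\{v\}$. Hence

$$\mathbf E[Y_j]\le n(|S|/n)^j+50.$$

Exchanging two values of $\rho$ changes each of these $51$ counts by at most $102$. The lemma follows from the concentration inequality with $t=\delta n/2$ and a union bound. $\square$

*Proof of Theorem 3.1.* By Lemma 3.3(1), on typical solutions $f_\pi$ agrees with

$$f_0(S)=\int_{\max\{1-|S|/n,\ \eta\}}^1g(v)\,dv.$$

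This function does not depend on $\pi$. It is concave and non-decreasing in $|S|$, so it is itself a restricted objective. Its values are at most

$$\int_0^1g(v)\,dv=\frac9{50}+\frac{16}{25}I,\qquad\text{where }I=\int_0^1e^{3-3t^{-1/3}}dt.$$

Substituting $t=y^{-3}$ and integrating by parts three times gives $I=4-\frac{27}{2}e^3E_1(3)$, where $E_1(3)=\int_1^\infty e^{-3y}y^{-1}dy$ is the exponential integral. Since $e^3E_1(3)=0.26208\ldots$, we have $I<0.462$. Thus $f_0<0.47568$.

On the other hand, any set of $d$ loops is typical, so $u(O)=1-\delta$. Hence

$$f_\pi(O)\ge(1-\delta)\big(g(1-\delta)-g(\eta)\big)\ge(1-\eta)(1-2\eta)>0.9997.$$

Every typical solution therefore has less than $0.4759$ times the optimal value.

Consider an algorithm making at most $Q$ queries. Fix its random bits and run it on $f_0$. Its queries and output form at most $Q+1$ matchings that do not depend on $\pi$. If all of them are typical, then by induction on the queries the run on $f_\pi$ is identical. By Lemma 3.5, the expected ratio over $\pi$ and the random bits is at most

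$$0.4759+51(Q+1)\exp(-\delta^2n/10^5).$$

With $\kappa=\delta^2/10^6$ and $Q\le e^{\kappa n}$, this is less than $0.476$ for large $n$. Hence the same bound holds for some fixed $\pi$. $\square$

## 4 Hardness for Greedy-Type Algorithms

A *greedy-type algorithm* maintains a feasible solution $S$, initially empty. In each step, it may query any number of sets $T$ in the domain of $f$ with $|T\setminus S|\le1$. It then either adds one pair to $S$, preserving feasibility, or stops and outputs $S$.

Such an algorithm learns about a hidden pair only after selecting it or making it infeasible. This allows simpler objectives and stronger bounds.

**Theorem 4.1.** *Let $k=|V|=n$ and $B_1=\dots=B_k=1$. For non-negative monotone submodular functions on $\mathcal D$, every randomized greedy-type algorithm has ratio at most $\alpha+O(n^{-1/3})$, where*

- *(a) $\alpha=1/3$ if $\mathcal D=\mathcal M$;*
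- *(b) $\alpha=3/8$ if $\mathcal D=(k+1)^V$;*
- *(c) $\alpha=1-e^{-1/2}$ if $\mathcal D=2^{V\times[k]}$.*

By Proposition 2.1, part (a) is asymptotically tight.

### 4.1 The hard objectives

Let $d=\lceil n^{2/3}\rceil$ and $N=n+d$. In this section, we set

$$z(S)=\frac{b(S)/2+\min\{\ell(S),d\}}{N},\qquad\mu(S)=\frac{(\ell(S)-d)_+}{N}.$$

We take $\gamma(t)=\sqrt{1-2t}$ in case (a), $\gamma(t)=1-t$ in case (b), and $\gamma(t)=e^{-t}$ in case (c). Let $\Gamma(t)=\int_0^t\gamma(v)\,dv$, so that $\Gamma(1/2)=\alpha$ in each case. As before, $f_\pi=\Gamma(z)+\mu\gamma(z)$.

**Lemma 4.2.** *In each case, $f_\pi$ is non-negative and monotone submodular on $\mathcal D$.*

*Proof.* Since $b$ is a coverage function, $z$ meets the requirements of Lemma 2.3. We check (C1) in each case.

- In case (a), (1) gives $2z(S)+\mu(S)\le1$, and $\Gamma'(t)+\mu\gamma'(t)=\sqrt{1-2t}-\mu/\sqrt{1-2t}$.
- In case (b), $z(S)+\mu(S)\le|S|/N\le1$, and $\Gamma'(t)+\mu\gamma'(t)=1-t-\mu$.
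- In case (c), $\mu(S)\le1$, and $\Gamma'(t)+\mu\gamma'(t)=(1-\mu)e^{-t}$.

In all three cases, $\gamma$ is non-negative and non-increasing on $[0,\max z]$, and the displayed derivative is non-negative and non-increasing on $[0,z(S))$.

Under the hypothesis of (C2), we have $\Delta_pz(S)=1/N$. Thus (C2) holds because $\Gamma'=\gamma$ is non-increasing. Non-negativity follows from $f_\pi(\emptyset)=0$. $\square$

### 4.2 What the algorithm learns

Call a vertex *fresh* if no arc or loop of the current solution $S$ is incident with it. Call a label $i$ fresh if $\pi(i)$ is fresh. After each step, we reveal $\pi(i)$ for every label $i$ that is not fresh. In other words, adding $(e,i)$ reveals $\pi(i)$ and $\pi^{-1}(e)$.

**Lemma 4.3.** *While $\ell(S)<d$, the revealed values determine the answer to every permitted query.*

*Proof.* A permitted query has the form $R$ or $R+(e,i)$ with $R\subseteq S$. It contains at most $d$ loops, so its value is $\Gamma((b/2+\ell)/N)$. All arrows of $R$ are known, and it remains to determine the increase in $b/2+\ell$ caused by $(e,i)$.

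If neither $e$ nor $i$ is fresh, both ends of the arrow are known. If exactly one is fresh, the arrow is an arc whose fresh end contributes $1/2$ and whose other end is known. If both are fresh, the increase is $1$, whether the arrow is an arc or a loop. $\square$

*Proof of Theorem 4.1.* Choose $\pi$ uniformly at random, and fix the random bits of the algorithm. Let the *first phase* last as long as the algorithm is running, $\ell(S)<d$, and more than $d$ vertices are fresh.

By Lemma 4.3, each choice in this phase is a function of the revealed values. Conditioned on these values, $\pi$ is a uniform bijection from the fresh labels to the fresh vertices. A loop can be added feasibly only at a fresh vertex. Hence each step of the phase adds a loop with conditional probability at most $1/d$. There are at most $n$ steps, so by Markov's inequality the phase ends with $\ell(S)=d$ with probability at most $n/d^2$.

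Otherwise, at most $d$ further loops can be added, and the output $S$ has $\mu(S)\le d/n$. Since $\mu\le1$ always holds, $\mathbf E[\mu(S)]\le d/n+n/d^2$. Moreover, (1) gives $z(S)\le1/2$ for every feasible $S$. As $\gamma\le1$, we conclude that

$$\mathbf E[f_\pi(S)]\le\Gamma(1/2)+d/n+n/d^2=\alpha+O(n^{-1/3}).$$

On the other hand, $f_\pi(O)\ge\frac{n-d}{N}\gamma(d/N)=1-O(n^{-1/3})$ for every $\pi$. Averaging over the random bits and fixing a suitable $\pi$ completes the proof. $\square$

## 5 Conclusions

For objectives that are monotone $k$-submodular only on feasible solutions, and for unbounded $k$, the best ratio attainable with polynomially many queries under individual size constraints lies between $1/3$ and $0.476$. This separates them from the total size constraint, where $1/2$ is attainable. For greedy-type algorithms on the same objectives, the ratio $1/3$ of Ohsaka and Yoshida is optimal.

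We leave open the exact threshold for arbitrary algorithms. We also do not decide whether $1/2-\epsilon$ is attainable for all budgets when the objective is monotone $k$-submodular on the whole of $(k+1)^V$.

## References

[1] D. Avdiukhin, G. Yaroslavtsev, and S. Zhou. "Bring your own greedy"+max: Near-optimal 1/2-approximations for submodular knapsack. arXiv:1910.05646, 2019.

[2] A. Borodin, M. N. Nielsen, and C. Rackoff. (Incremental) priority algorithms. *Algorithmica*, 37(4):295–326, 2003.

[3] B. R. Chaudhury, J. Garg, E. Sharma, and J. Song. Revenue-optimal pricing for budget-constrained buyers in data markets. arXiv:2602.13897, 2026.

[4] S. Chen. A tight oracle threshold for $k$-submodular maximization. arXiv:2610.26677, 2026.

[5] U. Feige, V. S. Mirrokni, and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM Journal on Computing*, 40(4):1133–1153, 2011.

[6] S. Iwata, S. Tanigawa, and Y. Yoshida. Improved approximation algorithms for $k$-submodular function maximization. In *SODA*, pages 404–413, 2016.

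[7] J. Lee, M. Sviridenko, and J. Vondrák. Submodular maximization over multiple matroids via generalized exchange properties. *Mathematics of Operations Research*, 35(4):795–806, 2010.

[8] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, pages 235–257, 1983.

[9] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188, 1989.

[10] G. Nie, Y. Zhu, Y. Y. Nadew, S. Basu, A. Pavan, and C. J. Quinn. Size-constrained $k$-submodular maximization in near-linear time. In *UAI*, 2023.

[11] N. Ohsaka and Y. Yoshida. Monotone $k$-submodular function maximization with size constraints. In *NIPS*, 2015.

[12] J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing*, 42(1):265–304, 2013.

[13] J. Ward and S. Živný. Maximizing $k$-submodular functions and beyond. *ACM Transactions on Algorithms*, 12(4), 2016.
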